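\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\jj}{\mathrm j}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fully Distributed Consensus on Directed Graphs with Unmatched Dynamic Uncertainties: An Adaptive Protocol and the Exact Robustness Margin for Single-Input Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
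\maketitle

\begin{abstract}
This paper studies how much model uncertainty linear agents can tolerate when each follower measures only a noise-free sum of relative states over an unknown, fixed, leader-rooted directed graph. The uncertainties are bounded in $L_2$ gain. They may be unmatched, nonlinear, dynamic and nonidentical, and may depend on both the tracking error and the input. Suppose that the input matrix keeps full column rank under the uncertainty. Then one fully distributed protocol achieves consensus with finite energy on all such graphs if and only if the state-feedback $H_\infty$ inequality of a single agent is feasible. The protocol adapts its gain and its order, and both converge. With a dead zone, and for uncertainties with fading memory, it also gives an ultimate error bound that is linear in the dead zone and in the size of unmatched disturbances. Conversely, above the level at which the uncertainty can cancel the input matrix, no protocol on a sufficiently long directed cycle improves on the margin of zero control, even if the graph is known. These results determine the optimal robustness margin for every single-input agent model, and bound it from both sides for multi-input models.
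\end{abstract}

\section{Introduction}

A consensus protocol is fully distributed if each agent can design and run it without global information about the graph. For general linear agents on directed graphs, such a protocol was obtained in \cite{LWDR} by adapting the coupling gains, and it was made robust to matched disturbances in \cite{LD}. Lv, Li, Duan and Feng \cite{LLDF} removed the matching condition on bounded disturbances. They also singled out robustness to uncertainties as an important issue, and proposed nonlinear agents as a topic for further work. More recent adaptive protocols keep the local disagreement below a prescribed level under bounded disturbances \cite{SSN}. All of these designs assume an exact agent model.

Model uncertainty is harder to handle than a bounded disturbance because it grows with the state and the input. Raising a gain may excite the very term that it is meant to suppress. The adaptive protocol of \cite{LDL} handles matched uncertainties on undirected graphs. Norm-bounded, Lipschitz and dynamic uncertainties are treated in \cite{LDXL,LLFX,TTM,CUW} by designs that use the graph, and the radius guaranteed in \cite{TTM} for undirected graphs deteriorates with the spread of the Laplacian eigenvalues. Fixed consensus laws can lose stability as a network grows \cite{TBS}. Adapting the gain does not by itself prevent this: Example~\ref{ex:escape} below shows that, on a suitable graph, the robust protocol of \cite{LLDF} has a finite escape time under an arbitrarily small input error. To the best of our knowledge, it has not been determined how much unmatched uncertainty a fully distributed protocol can tolerate, or how this compares with a centralized controller.

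In this paper, we address this question for tracking errors that obey
\[
\dot e_i=Ae_i+Bu_i+Ew_i,
\]
where $w_i$ is generated from $Ce_i+Du_i$ by an unknown system of $L_2$ gain at most $\delta$. The graph is fixed and rooted at the leader. Each follower measures the sum of its relative states exactly, and no controller variables are exchanged. Consensus is required to take finite energy. The contribution is three-fold.

First, suppose that $B+E\Delta D$ has full column rank whenever $\|\Delta\|\le\delta$. We construct a fully distributed protocol that works on all graphs whenever the state-feedback $H_\infty$ problem of one agent is solvable (Theorem~\ref{th:exact}). If that problem is not solvable, then even centralized nonlinear control fails (Theorem~\ref{th:nec}). Under the rank condition, therefore, being fully distributed costs no robustness.

Second, with a dead zone the same protocol tolerates bounded unmatched disturbances together with uncertainties of fading memory. Its gains converge, and its ultimate error bound is independent of the initial data (Theorem~\ref{th:dist}).

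Third, we identify a limitation that belongs to networks and not to a single follower. Once the uncertainty is more than large enough to cancel $B$, no protocol beats zero control on all directed cycles (Theorem~\ref{th:cycle}). For single-input agents, the supremal level tolerable on all graphs is consequently
\[
\max\{\delta_0,\min\{\delta_1,\delta_B\}\},
\]
where $\delta_0$ is the open-loop margin, $\delta_1$ is the optimal margin of one follower, and $\delta_B$ is the least norm of a matrix $\Delta$ with $B+E\Delta D=0$ (Theorem~\ref{th:margin}).

Section 2 collects the preliminaries. Section 3 presents the protocol, and Section 4 treats external disturbances. Section 5 proves the converse results. Examples are given in Section 6 and conclusions in Section 7.

\section{Mathematical Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\jj$ for the imaginary unit, and $(f,g)$ for a stacked vector. For vectors $f_1,\dots,f_N$, the symbol $f$ stacks all of them and $f_\cI$ stacks those with $i\in\cI$. Given $\beta\ge0$, set
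\[
\langle f,g\rangle_T=\int_0^T\ee^{2\beta t}f^\top g\,dt,\qquad \|f\|_T^2=\langle f,f\rangle_T .
\]

The graph has nodes $0,\dots,N$, and node $0$ is the leader, which has no neighbors. The weight $a_{ij}$ is positive if $j\ne i$ is a neighbor of $i$, and is zero otherwise. Let $L_1=[l_{ij}]_{i,j=1}^N$, where $l_{ii}=\sum_{j=0}^Na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\neq j$. Every graph in this paper satisfies the following assumption.

\begin{assumption}\label{as:graph}
There is a directed path from the leader to every follower.
\end{assumption}

Then $L_1$ is a nonsingular $M$-matrix, and the following standard fact applies.

\begin{lemma}[see \cite{LWDR,LLDF}]\label{le:G}
There is $G=\diag(g_1,\dots,g_N)>0$ with $GL_1+L_1^\top G>0$.
\end{lemma}

The principal submatrices $G_\cI$ and $L_\cI$ of $G$ and $L_1$ inherit this inequality. In particular, $L_\cI$ is invertible.

\begin{lemma}\label{le:mono}
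If $\int_0^Tf\le b$ for all $T\ge0$, and $h$ is positive, nonincreasing and locally absolutely continuous, then $\int_0^Thf\le h(0)b$ for all $T\ge0$.
\end{lemma}
\begin{proof}
Integration by parts gives $\int_0^Thf=h(T)\int_0^Tf-\int_0^T\dot h(t)\big(\int_0^tf\big)dt\le h(0)b$.
\end{proof}

The protocol uses a bank of filters. For $m=0,1,\dots$, let
\begin{equation}\label{eq:seq}
p_m=2^m,\qquad \kappa_m=2^{\sqrt m},\qquad \alpha_m=\kappa_m^{-2}.
\end{equation}
Let $\cF_m$ be the filter $p_m/(s+p_m)$ with zero initial state, acting componentwise, and let $\cL=\sum_m\alpha_m\cF_m$. The phase lag of $\cL$ tends to zero at high frequency. This leads to part (d) below, which holds however large the skew-symmetric part of $H$ is.

\begin{lemma}\label{le:filter}
Let $0\le\beta\le\frac14$, let $f$ be locally square integrable, and set $\zeta_m=\cF_mf$ and $\cE(T)=\langle f,\cL f\rangle_T$.
\begin{enumerate}
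\item[(a)] $\langle f,\zeta_m\rangle_T=(1-\beta/p_m)\|\zeta_m\|_T^2+\ee^{2\beta T}|\zeta_m(T)|^2/(2p_m)\le\cE(T)/\alpha_m$.
\item[(b)] $\langle\zeta_0,\zeta_m\rangle_T\ge0$.
\item[(c)] $\cE(t)\le K\cE(T)$ for $t\le T$, where $K$ is an absolute constant.
\item[(d)] If $H+H^\top>0$, there are $\lambda,K>0$ depending only on $H$ such that
\[
\langle f,H\cL f\rangle_T\ge\lambda\cE(T)-K\|\zeta_0\|_T^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The equality in (a) follows from $f=\zeta_m+\dot\zeta_m/p_m$. It shows that all terms of $\cE(T)=\sum_m\alpha_m\langle f,\zeta_m\rangle_T$ are nonnegative, which gives the inequality. The transfer function from $\zeta_0$ to $\zeta_m$ is $p_m(s+1)/(s+p_m)$. Its real part is positive on $s=\jj\nu-\beta$, so (b) follows from causality and Parseval's identity.

Let $\ell(\nu)=\sum_m\alpha_mp_m/(\jj\nu+p_m-\beta)$, and suppose that $p_{k-1}<|\nu|\le p_k$ with $k\ge16$. The fraction $p_m/(\jj\nu+p_m-\beta)$ has positive real part, which is at least $3/8$ if $m\ge k$. Its imaginary part has modulus at most $2\cdot2^{-|m-k|}$. Since $|\sqrt m-\sqrt k|\le|m-k|/\sqrt k$,
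\[
|\im\ell|\le2\alpha_k\sum_m2^{-|m-k|/2}\le12\alpha_k,\qquad
\re\ell\ge\frac38\alpha_k\sum_{r\ge0}4^{-r/\sqrt k}\ge\frac{\sqrt k}{4}\alpha_k .
\]
Hence $|\im\ell|/\re\ell\to0$ as $|\nu|\to\infty$, uniformly in $\beta$. On bounded frequency intervals, $\ell$ is bounded and $\re\ell$ is bounded away from zero. Thus $|\ell|\le K\re\ell$ for all $\nu$.

Let $\hat f_T$ be the unitary Fourier transform of $\ee^{\beta t}f(t)1_{[0,T]}(t)$, so that $\cE(T)=\int\re\ell\,|\hat f_T|^2d\nu$. For $t\le T$, causality gives
\[
\cE(t)=\int\re(\ell\hat f_t^*\hat f_T)\,d\nu\le K\sqrt{\cE(t)\cE(T)},
\]
which proves (c).

For (d), choose $\lambda>0$ with $H+H^\top\ge6\lambda I$. For a suitable $K$, all $\nu$ and all complex $x$,
\[
\re(\ell x^*Hx)\ge\big(3\lambda\re\ell-\|H\|\,|\im\ell|\big)|x|^2
\ge\Big(2\lambda\re\ell-K\re\frac1{\jj\nu+1-\beta}\Big)|x|^2 .
\]
Take $x=\hat f_T$, integrate, and use (a) with $m=0$. This gives
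\begin{equation}\label{eq:almost}
\langle f,H\cL f\rangle_T\ge2\lambda\cE(T)-K\big(\|\zeta_0\|_T^2+\ee^{2\beta T}|\zeta_0(T)|^2\big).
\end{equation}
For every $k$ we have $\zeta_0=\zeta_k/p_k+(1-1/p_k)\cF_k\zeta_0$. By (a) and the Cauchy--Schwarz inequality,
\[
\ee^{2\beta T}|\zeta_0(T)|^2\le\frac{4\cE(T)}{\alpha_kp_k}+2p_k\|\zeta_0\|_T^2 .
\]
Since $\alpha_kp_k\to\infty$, substituting this into \eqref{eq:almost} with a large fixed $k$ proves (d).
\end{proof}

\section{Distributed Adaptive Protocol Design for Uncertain Agents}

Consider the leader $\dot x_0=Ax_0+\omega_0$ and the followers
\[
\dot x_i=Ax_i+Bu_i+Ew_i+\omega_i,\qquad i=1,\dots,N,
\]
where $x_i\in\mathbf R^n$ is the state, $u_i\in\mathbf R^{n_u}$ is the input, $w_i\in\mathbf R^{n_w}$ is the uncertainty, and $\omega_i$ is a disturbance. Any input of the leader is included in $\omega_0$. With $e_i=x_i-x_0$ and $d_i=\omega_i-\omega_0$,
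\begin{equation}\label{eq:err}
\dot e_i=Ae_i+Bu_i+Ew_i+d_i,\qquad z_i=Ce_i+Du_i .
\end{equation}
The signals $w_i$ and $d_i$ are locally square integrable. Follower $i$ measures only
\[
\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)=\sum_{j=1}^Nl_{ij}e_j .
\]
The uncertainty has level $\delta>0$ in the following sense.

\begin{assumption}\label{as:unc}
There are $\beta\ge0$ and $b_i\ge0$, which may depend on the solution, such that
\begin{equation}\label{eq:iqc}
\|w_i\|_T^2\le\delta^2\|z_i\|_T^2+b_i\qquad\text{for all }T\ge0\text{ and all }i.
\end{equation}
\end{assumption}

By Lemma~\ref{le:mono}, \eqref{eq:iqc} remains true when $\beta$ is decreased, so $\beta=0$ is the weakest case. We say that the uncertainty has \emph{fading memory} if \eqref{eq:iqc} holds with some $\beta>0$.

\begin{remark}
The bound $|w_i|\le\delta|z_i|$ implies \eqref{eq:iqc} for every $\beta$. This covers nonlinear agents $\dot x_i=Ax_i+Bu_i+E\varphi(t,Cx_i+Du_i)$, $i=0,\dots,N$, with $u_0=0$ and an unknown $\delta$-Lipschitz function $\varphi$. In that case $d=0$. It also covers followers with the matrices $A+E\Delta_i(t)C$ and $B+E\Delta_i(t)D$, where $\|\Delta_i(t)\|\le\delta$. In that case $E\Delta_iCx_0$ is part of $d_i$. Stable rational dynamics $w_i=\Delta_i(s)z_i$ with $\|\Delta_i\|_\infty<\delta$, of any order and with any initial state, satisfy \eqref{eq:iqc} for small $\beta>0$.
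\end{remark}

\begin{definition}
A \emph{controller} is any deterministic rule, possibly centralized, nonlinear or time-varying, under which each initial state and each $w$ give a unique solution on $[0,\infty)$ that depends causally on $w$ and has locally square integrable $u$. A \emph{protocol} is a controller in which each $u_i$ is obtained from $\xi_i$ by a causal map defined on all continuous signals. It is \emph{fully distributed} if one map serves every follower in every graph. A controller achieves \emph{robust consensus at level $\delta$} if, for $d=0$, every solution satisfying Assumption~\ref{as:unc} has $e,u\in L_2$ and $e(t)\to0$.
\end{definition}

The design starts from the state-feedback $H_\infty$ linear matrix inequality (LMI) of one agent, in the unknowns $Q$ and $Y$:
\begin{equation}\label{eq:lmi}
Q>0,\qquad
\mathcal M(Q,Y)=\begin{bmatrix}AQ+QA^\top+BY+Y^\top B^\top+EE^\top&\delta(CQ+DY)^\top\\ \delta(CQ+DY)&-I\end{bmatrix}<0 .
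\end{equation}
We also require that the uncertainty cannot disable an input direction.

\begin{assumption}\label{as:rank}
$B+E\Delta D$ has full column rank for every real matrix $\Delta$ with $\|\Delta\|\le\delta$.
\end{assumption}

If $B$ has full column rank, this holds for every $\delta$ when $D=0$, and also when the ranges of $B$ and $E$ meet only at zero. In the proofs of the lemmas and of Theorems \ref{th:exact}--\ref{th:cycle}, we replace $(C,D)$ by $(\delta C,\delta D)$ and take $\delta=1$.

\begin{lemma}\label{le:design}
Let Assumption~\ref{as:rank} hold, let $(Q,Y)$ solve \eqref{eq:lmi}, and set $P=Q^{-1}$ and
\[
\cH(e,u,w)=2e^\top P(Ae+Bu+Ew)+\delta^2|Ce+Du|^2-|w|^2 .
\]
There are matrices $F$ and $S$ such that $SB=I$ and $\cH(e,Fe-SEw,w)$ is negative definite in $(e,w)$.
\end{lemma}
\begin{proof}
By \eqref{eq:lmi}, $\cH$ is negative definite on the subspace $u=YPe$. It therefore has at least $n+n_w$ negative eigenvalues.

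The form $\cH$ is also negative definite on $\mathcal K=\{(0,u,w):Bu+Ew=0\}$. Otherwise some nonzero element of $\mathcal K$ has $|w|\le|Du|$. Then $u\ne0$ and $w=\Delta Du$ for some $\|\Delta\|\le1$, contrary to Assumption~\ref{as:rank}.

The whole space is thus the direct sum of $\mathcal K$ and its $\cH$-orthogonal complement. By Sylvester's law of inertia, $\mathcal K$ extends to a subspace $\mathcal N$ of dimension $n+n_w$ on which $\cH$ is negative definite. Since $\cH(0,u,0)\ge0$, this subspace is a graph $u=Fe-Ww$. The inclusion $\mathcal K\subset\mathcal N$ says that $\ker[B\ \,E]\subset\ker[I\ \,W]$. Hence $[I\ \,W]=S[B\ \,E]$ for some $S$.
\end{proof}

We now define the protocol. Let $A_F=A+BF$ and $\varepsilon\ge0$. Follower $i$ has a nondecreasing gain $c_i$ with $c_i(0)\ge1$. Let $t_{im}$ be the first time at which $c_i\ge\kappa_m$, with $t_{im}=\infty$ if there is none. Note that $t_{i0}=0$. Set $\eta_{im}=0$ before $t_{im}$, and from $t_{im}$ on run the filter
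\begin{equation}\label{eq:section}
\eta_{im}=p_m(S\xi_i-\theta_{im}),\qquad
\dot\theta_{im}=SA_F\xi_i+\eta_{im},\qquad
\theta_{im}(t_{im})=S\xi_i(t_{im}).
\end{equation}
The input and the adaptive law are
\begin{equation}\label{eq:prot}
\begin{aligned}
u_i&=-c_iv_i,& v_i&=\sum_m\alpha_m\eta_{im},\\
\dot c_i&=\min\{1,\max\{0,\mu_i-\varepsilon^2\}\},\qquad& \dot\mu_i&=-\mu_i+|v_i|^2,\quad \mu_i(0)=0 .
\end{aligned}
\end{equation}
This protocol is fully distributed, its input is continuous, and it runs $1+\lfloor(\log_2c_i)^2\rfloor$ filters. Since $\dot c_i\le1$, on each bounded time interval the variables $(e,\theta)$ obey finitely many linear equations with bounded coefficients. Solutions are therefore unique and global.

\begin{theorem}\label{th:exact}
Suppose that Assumptions \ref{as:graph}--\ref{as:rank} hold, that \eqref{eq:lmi} is feasible, and that $d\in L_2$. Under the protocol \eqref{eq:section}--\eqref{eq:prot} with $\varepsilon=0$, we have $e,u\in L_2$ and $e(t)\to0$. Each gain $c_i$ converges to a finite value, and only finitely many filters are ever started.
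\end{theorem}

The proof uses three lemmas, which hold for every $\varepsilon\ge0$ under Assumptions \ref{as:graph}--\ref{as:rank} and \eqref{eq:lmi}. In this section and the next, $K$ denotes constants that depend only on the agent model, the design matrices and the graph. The symbol $O(1)$ denotes a quantity that is bounded in $T$ but may depend on the solution. Define
\[
q_i=Fe_i-S(Ew_i+d_i),\qquad \psi_i=u_i-q_i,\qquad \chi_i=\cF_0\psi_i,\qquad y_i=\sum_jl_{ij}\psi_j .
\]
Here $q_i$ is an ideal input, which follower $i$ cannot compute. Since $SB=I$, we have $\psi_i=S(\dot e_i-A_Fe_i)$ and $y_i=S(\dot\xi_i-A_F\xi_i)$. Thus \eqref{eq:section} gives $\dot\eta_{im}=p_m(y_i-\eta_{im})$ after $t_{im}$. Writing $\sigma_i=\eta_{i0}$, we obtain
\begin{equation}\label{eq:eta}
\eta_{im}=\cF_m(1_{[t_{im},\infty)}y_i),\qquad \sigma=(L_1\otimes I)\chi .
\end{equation}

\begin{lemma}\label{le:local}
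There are a matrix $R>0$ and numbers $k>0$ and $\beta_0\in(0,\frac14]$, independent of the graph, such that for $\beta\le\beta_0$,
\begin{align}
k\|c_i^{-1/2}(u_i,\psi_i)\|_T^2&\le-2\langle v_i,R\psi_i\rangle_T+K\|c_i^{-1/2}(\chi_i,d_i)\|_T^2+O(1),\label{eq:loc1}\\
\|(e_i,w_i,\psi_i)\|_T^2&\le K\|(u_i,\chi_i,d_i)\|_T^2+O(1).\label{eq:loc2}
\end{align}
\end{lemma}
\begin{proof}
Drop the index $i$ and let $X=PB+C^\top D$. Along \eqref{eq:err},
\[
\frac d{dt}(e^\top Pe)+|z|^2-|w|^2=\cH(e,q,w)+2e^\top Pd+2e^\top X\psi+|Du|^2-|Dq|^2 .
\]
By Lemma~\ref{le:design} and Young's inequality, the first two terms on the right sum to at most $-k_1|(e,w)|^2+K|d|^2$ for some $k_1>0$. For $R=D^\top D+\rho I$ with $\rho>0$, we have $u^\top Ru-q^\top Rq\le2u^\top R\psi$, and so
\[
|Du|^2-|Dq|^2\le2u^\top R\psi-\rho|u|^2+\rho|q|^2 .
\]
Now $|q|\le K|(e,w,d)|$ and $|\psi|\le|u|+|q|$. Fixing $\rho$ small, we obtain for some $k>0$
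\[
\frac d{dt}(e^\top Pe)+|z|^2-|w|^2\le-3k|(e,w,u,\psi)|^2+2u^\top R\psi+2e^\top X\psi+K|d|^2 .
\]

Let $V=e^\top Pe-2e^\top X\chi+k_2|\chi|^2$, with $k_2$ so large that $V\ge0$. Since $\dot\chi=\psi-\chi$, the derivative of the two added terms is
\[
-2e^\top X\psi+2(e-\dot e)^\top X\chi+2k_2\chi^\top(\psi-\chi)
\le-2e^\top X\psi+k|(e,w,u,\psi)|^2+K|(\chi,d)|^2 .
\]
Choose $\beta_0$ so that $2\beta_0V\le k|e|^2+K|\chi|^2$. Then $\dot V+2\beta V+|z|^2-|w|^2+\Phi\le0$, where
\[
\Phi=k|(e,w,u,\psi)|^2-2u^\top R\psi-K|(\chi,d)|^2 .
\]
By \eqref{eq:iqc}, $\int_0^T\ee^{2\beta t}\Phi\,dt\le V(0)+b$ for all $T$. Young's inequality applied to $u^\top R\psi$ gives \eqref{eq:loc2}. Lemma~\ref{le:mono} with $h=1/c$ gives \eqref{eq:loc1}, because $u/c=-v$.
\end{proof}

The next lemma is the main estimate. It applies to any group of followers whose gains become large, whatever the ratios of their gains and the orders of their filters.

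\begin{lemma}\label{le:group}
Let $\beta\le\beta_0$. There is $c^*$, depending only on the agent model, the design matrices and the graph, with the following property. Let $\cI$ be a nonempty set of followers with complement $\cJ$, and suppose that $\sup_tc_i(t)>c^*$ for all $i\in\cI$. Then
\begin{equation}\label{eq:group}
\sum_{i\in\cI}\|c_i^{-1/2}(u_i,\psi_i)\|_T^2+\|\sigma_\cI\|_T^2
\le K\sum_{i\in\cI}\|c_i^{-1/2}(\chi_i,d_i,\psi_\cJ)\|_T^2+O(1).
\end{equation}
\end{lemma}
\begin{proof}
All sums over $i$ run over $\cI$. Let $\phi=(L_\cI^{-1}\otimes I)y_\cI$ and $\cE(T)=\langle\phi,\cL\phi\rangle_T$. By the definition of $y$,
\begin{equation}\label{eq:phi}
|\phi_i-\psi_i|\le K|\psi_\cJ| .
\end{equation}

We first compare $v_i$ with the output of the whole filter bank. By \eqref{eq:eta},
\[
r_i:=\cL y_i-v_i=\sum_m\alpha_mr_{im},\qquad r_{im}=\cF_m(1_{[0,t_{im})}y_i).
\]
If $t_{im}=0$, then $r_{im}=0$. Otherwise let $\tau=\min\{T,t_{im}\}$. On $[0,\tau]$ we have $r_{im}=\cF_my_i$ and $c_i\le\kappa_m$. On $[\tau,T]$ we have $r_{im}(t)=\ee^{-p_m(t-\tau)}r_{im}(\tau)$ and $c_i(t)\le\kappa_m(1+t-\tau)$. Since $|\cF_my_i|\le K|\cF_m\phi|$, Lemma~\ref{le:filter}(a) gives
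\[
\|c_i^{1/2}r_{im}\|_T^2\le K\kappa_m\Big(\|\cF_m\phi\|_\tau^2+\frac{\ee^{2\beta\tau}|(\cF_m\phi)(\tau)|^2}{2p_m}\Big)\le\frac{K\kappa_m}{\alpha_m}\cE(\tau).
\]
For the finitely many $m$ with $\kappa_m\le c^*$, the time $t_{im}$ is finite, so $\cE(\tau)=O(1)$. For the other $m$ we use Lemma~\ref{le:filter}(c). By \eqref{eq:seq},
\begin{equation}\label{eq:trunc}
\|c_i^{1/2}r_i\|_T\le K\vartheta\,\cE(T)^{1/2}+O(1),\qquad \vartheta=\sum_{m:\ \kappa_m>c^*}\kappa_m^{-1/2}.
\end{equation}
Here $K$ is independent of $c^*$, and $\vartheta\to0$ as $c^*\to\infty$. Moreover, Lemma~\ref{le:filter}(b) and $\alpha_0=1$ give $\|\sigma_i\|_T^2\le\langle\sigma_i,\cL y_i\rangle_T$. Hence
\begin{equation}\label{eq:sig}
\|\sigma_i\|_T\le\|v_i\|_T+\|c_i^{1/2}r_i\|_T .
\end{equation}

Next, apply Lemma~\ref{le:filter}(d) to $f=\phi$ and $H=G_\cI L_\cI\otimes R$. Since $\cF_0\phi=(L_\cI^{-1}\otimes I)\sigma_\cI$,
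\[
\sum_ig_i\langle\cL y_i,R\phi_i\rangle_T\ge\lambda\cE(T)-K\|\sigma_\cI\|_T^2 .
\]
Fix $\gamma=k\min_jg_j/16$. Substitute $\cL y_i=v_i+r_i$, and use \eqref{eq:sig} and Young's inequality, to get
\[
\|\sigma_\cI\|_T^2-\sum_ig_i\langle v_i,R\phi_i\rangle_T
\le\gamma\sum_i\|c_i^{-1/2}\phi_i\|_T^2+K\|v_\cI\|_T^2+K\sum_i\|c_i^{1/2}r_i\|_T^2-\lambda\cE(T).
\]
For $c^*$ large, \eqref{eq:trunc} bounds the sum of the last two terms from above by $O(1)$. Also, $\|v_i\|_T^2\le\|c_i^{-1/2}u_i\|_T^2/c^*+O(1)$, because $c_i>c^*$ after a finite time. Thus, for $c^*$ large,
\begin{equation}\label{eq:net}
\|\sigma_\cI\|_T^2-\sum_ig_i\langle v_i,R\phi_i\rangle_T\le\gamma\sum_i\|c_i^{-1/2}(u_i,\phi_i)\|_T^2+O(1).
\end{equation}

Finally, multiply \eqref{eq:loc1} by $g_i$, sum over $\cI$, and add twice \eqref{eq:net}. By \eqref{eq:phi}, $|\phi_i|^2\le2|\psi_i|^2+K|\psi_\cJ|^2$ and
\[
2g_i|\langle v_i,R(\phi_i-\psi_i)\rangle_T|\le\gamma\|c_i^{-1/2}u_i\|_T^2+K\|c_i^{-1/2}\psi_\cJ\|_T^2 .
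\]
The choice of $\gamma$ lets the left side absorb all terms in $u_i$ and $\psi_i$ with $i\in\cI$, which gives \eqref{eq:group}. There are finitely many sets $\cI$, so $c^*$ and $K$ can be chosen to serve all of them.
\end{proof}

\begin{lemma}\label{le:split}
Let $\beta\le\beta_0$, and let $\cI$ and $\cJ$ be the sets of followers with unbounded and bounded gains, respectively. Then
\begin{equation}\label{eq:bdd}
\limsup_{t\to\infty}\mu_i(t)\le\varepsilon^2,\qquad\|\sigma_i\|_T\le\|v_i\|_T+O(1)\qquad(i\in\cJ),
\end{equation}
and
\begin{equation}\label{eq:unb}
\sum_{i\in\cI}\|c_i^{1/2}v_i\|_T^2\le\|(u_\cJ,d)\|_T^2+O(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $i\in\cJ$ and $\gamma>0$. If $\mu_i(t)\ge\varepsilon^2+2\gamma$, then $\dot\mu_i\ge-\mu_i$ keeps $\mu_i\ge\varepsilon^2+\gamma$ for a fixed length of time, during which $c_i$ rises by a fixed amount. This cannot happen at arbitrarily late times, which proves the first claim.

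Let $\tilde v_i$ be the sum of $\alpha_m\cF_my_i$ over the finitely many $m$ with $t_{im}<\infty$. Lemma~\ref{le:filter}(b) gives $\|\sigma_i\|_T\le\|\tilde v_i\|_T$. The difference $\tilde v_i-v_i$ eventually decays at least as fast as $\ee^{-t}$, so its norm is $O(1)$. This proves \eqref{eq:bdd}.

By \eqref{eq:eta}, \eqref{eq:bdd}, \eqref{eq:loc2} and $|v_i|\le|u_i|$,
\[
\|(\chi,d,\psi_\cJ)\|_T^2\le K\|(\sigma_\cI,u_\cJ,d)\|_T^2+O(1).
\]
Since $1/c_i\to0$ for $i\in\cI$, the right side of \eqref{eq:group} is therefore at most $\|(\sigma_\cI,u_\cJ,d)\|_T^2+O(1)$. Cancelling $\|\sigma_\cI\|_T^2$ gives \eqref{eq:unb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Take $\beta=0$, and let $\cI$ and $\cJ$ be as in Lemma~\ref{le:split}. For $i\in\cJ$ we have $\mu_i\to0$, so eventually $\dot c_i=\mu_i$. Hence $\mu_i$ is integrable. The identity
\[
\|v_i\|_T^2=\mu_i(T)+\int_0^T\mu_i\,dt
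\]
shows that $v_i,u_i\in L_2$. If $i\in\cI$, then \eqref{eq:unb} gives $v_i\in L_2$. The same identity and $\dot c_i\le\mu_i$ then show that $c_i$ is bounded, a contradiction.

Thus all gains converge and $u,v\in L_2$. By \eqref{eq:bdd} and \eqref{eq:eta}, $\chi\in L_2$. By \eqref{eq:loc2}, $e,w\in L_2$. Then $\dot e\in L_2$ by \eqref{eq:err}, and so $e(t)\to0$.
\end{proof}

\begin{remark}
Several ingredients have earlier sources. The signal $\psi_i$ is the derivative of an integral sliding variable \cite{US}, and such variables were combined with $H_\infty$ design in \cite{CF}. The weights $g_i/c_i$, the separation of bounded from unbounded gains, and the substitution defining $\phi$ appear in \cite{SSN}. Nearly constant phase goes back to Bode \cite{Bode}, and its realization by geometrically spaced poles is standard \cite{OLMN}. The trade-off between the phases of the agents and of the Laplacian is studied in \cite{WCQ}. The new steps are Lemma~\ref{le:design}, which gives a high-gain design without any loss of $H_\infty$ margin, and Lemmas \ref{le:filter} and \ref{le:group}, which carry this margin to an unknown directed graph.
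\end{remark}

\section{Robustness to External Disturbances}

Persistent disturbances can make the gains drift when $\varepsilon=0$. A dead zone, which is a classical remedy \cite{IS}, prevents this. It need not be tuned to the disturbances, the graph or $\beta$.

\begin{theorem}\label{th:dist}
Suppose that Assumptions \ref{as:graph}--\ref{as:rank} hold with some $\beta>0$ and that \eqref{eq:lmi} is feasible. Let $d$ be bounded, with $\bar d=\limsup_{t\to\infty}|d(t)|$. Under the protocol \eqref{eq:section}--\eqref{eq:prot} with any $\varepsilon>0$, each gain converges to a finite value, the signals $e$, $u$ and all protocol states are bounded, and
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}|e(t)|\le\frac{K(\bar d+\varepsilon)}{\sqrt{\min\{\beta,\beta_0\}}} .
\end{equation}
Here $\beta_0$ is as in Lemma~\ref{le:local}, and $K$ depends only on the agent model, the design matrices and the graph.
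\end{theorem}
\begin{proof}
Replace $\beta$ by $\min\{\beta,\beta_0\}$, and write $[f]=\limsup_{T\to\infty}\ee^{-\beta T}\|f\|_T$. Terms $O(1)$ disappear in this limit, and $[d]^2\le\bar d^2/(2\beta)$. From
\[
\|v_i\|_T^2=\ee^{2\beta T}\mu_i(T)+(1-2\beta)\int_0^T\ee^{2\beta t}\mu_i\,dt
\]
we obtain
\begin{equation}\label{eq:mu}
\limsup\mu_i\le[v_i]^2\le\frac{\limsup\mu_i}{2\beta}.
\end{equation}

Let $\cI$ and $\cJ$ be as in Lemma~\ref{le:split}. By \eqref{eq:bdd} and \eqref{eq:mu}, $[u_\cJ]<\infty$. If $i\in\cI$, then \eqref{eq:unb} gives $[c_i^{1/2}v_i]<\infty$, and so $[v_i]=0$. Then $\mu_i\to0$ and $c_i$ is eventually constant, a contradiction. Thus each $c_i$ has a finite limit $\bar c_i$. With $\Theta=(\bar d+\varepsilon)/\sqrt\beta$, equations \eqref{eq:bdd}, \eqref{eq:mu} and \eqref{eq:eta} give
\[
[v]+[\chi]+[d]\le K\Theta .
\]

The limits $\bar c_i$ depend on the solution, so we must keep them out of the bound. Label the followers so that $\bar c_1\le\dots\le\bar c_N$. We show by induction on $i$ that $[(u_i,\psi_i)]\le K\Theta$. If $\bar c_i\le c^*$, this follows from $[u_i]\le c^*[v_i]$ and \eqref{eq:loc2}. Otherwise, apply Lemma~\ref{le:group} to the set $\{i,\dots,N\}$, and keep only the term with index $i$ on the left. This yields
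\[
[(u_i,\psi_i)]^2\le K\sum_{j\ge i}\frac{\bar c_i}{\bar c_j}\Big([\chi]^2+[d]^2+\sum_{l<i}[\psi_l]^2\Big)\le K\Theta^2,
\]
because $\bar c_i\le\bar c_j$ for $j\ge i$. The induction is complete.

By \eqref{eq:loc2} and \eqref{eq:err}, $[e]+[\dot e]\le K\Theta$. Now \eqref{eq:ub} follows from
\[
\ee^{2\beta T}|e(T)|^2=|e(0)|^2+2\beta\|e\|_T^2+2\langle e,\dot e\rangle_T .
\]
In particular, $\xi$ is bounded. It drives finitely many stable filters, so $\theta$, $v$, $\mu$ and $u$ are bounded.
\end{proof}

\begin{remark}
The setting of \cite{LLDF} is $C=0$, $D=0$, $E=0$. There \eqref{eq:lmi} is equivalent to stabilizability of $(A,B)$, and Assumption~\ref{as:rank} holds once redundant inputs are deleted. The bound \eqref{eq:ub} tends to zero with $\bar d+\varepsilon$. On the other hand, the leakage term in \cite{LLDF} gives an ultimate bound on the gains that is independent of the initial data, which Theorem~\ref{th:dist} does not. Our constants, and the bandwidth that the protocol reaches, may be large.
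\end{remark}

\section{The Optimal Robustness Margin}

We first show that \eqref{eq:lmi} is necessary. That nonlinear control does not enlarge such margins is known for stability notions that include a uniform quadratic bound \cite{SP}. Adaptive protocols need not satisfy such a bound, so we give a direct proof. Its algebraic part is similar to the duality argument of \cite{Ra}. In this section $d=0$ and $\beta=0$.

\begin{theorem}\label{th:nec}
If some controller achieves robust consensus at level $\delta$ on some graph, then \eqref{eq:lmi} is feasible. Hence, under Assumption~\ref{as:rank}, a fully distributed protocol achieving robust consensus at level $\delta$ on all graphs exists if and only if \eqref{eq:lmi} is feasible.
\end{theorem}
\begin{proof}
The second assertion follows from the first and Theorem~\ref{th:exact}. Suppose that a controller achieves robust consensus and that \eqref{eq:lmi} is infeasible. Set $w_j=0$ for $j\ne1$, and drop the index $1$.

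By the separation theorem, there are $Z,Z_0\ge0$, not both zero, such that $\tr Z\mathcal M(Q,Y)\ge\tr Z_0Q$ for all symmetric $Q$ and all $Y$. Write $Z=\left[\begin{smallmatrix}\Pi\\ \Xi\end{smallmatrix}\right]\left[\begin{smallmatrix}\Pi\\ \Xi\end{smallmatrix}\right]^\top$ and $M=\Pi^\top A+\Xi^\top C$. The terms in $Y$, the terms in $Q$ and the constant term give, respectively,
\[
\Pi(\Pi^\top B+\Xi^\top D)=0,\qquad \Pi M+M^\top\Pi^\top=Z_0\ge0,\qquad\|\Pi^\top E\|_F\ge\|\Xi\|_F .
\]
These relations imply $\Pi\ne0$. They are preserved if we multiply $\Pi$ and $\Xi$ on the right by an orthogonal matrix, and then delete from both the columns in which $\Pi$ is zero. So we may assume that $\Pi$ has full column rank, and then $\Pi^\top B=-\Xi^\top D$.

If $\Pi^\top x=0$, then $x^\top Z_0x=0$, hence $Z_0x=0$, hence $Mx=0$. Thus $M=\Lambda\Pi^\top$ for some $\Lambda$, and $\Lambda+\Lambda^\top\ge0$. The vector $\bar e=\Pi^\top e$, whose initial value is arbitrary, satisfies
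\begin{equation}\label{eq:red}
\dot{\bar e}=\Lambda\bar e+U_1w-U_2z,\qquad\|U_1\|_F\ge\|U_2\|_F,
\end{equation}
where $U_1=\Pi^\top E$ and $U_2=\Xi^\top$.

An eigenvector of $\Lambda$ for an imaginary eigenvalue lies in $\ker(\Lambda+\Lambda^\top)$, so it is also an eigenvector of $\Lambda^\top$. Therefore $\Lambda$ splits orthogonally into a skew-symmetric block and a block whose negative is Hurwitz. One of the nonempty blocks inherits the inequality in \eqref{eq:red}, and we restrict attention to it.

\emph{Case 1: $-\Lambda$ is Hurwitz.} Let $W_l=\int_0^\infty\ee^{-\Lambda t}U_lU_l^\top\ee^{-\Lambda^\top t}dt$ for $l=1,2$. Then
\[
\tr(\Lambda+\Lambda^\top)(W_1-W_2)=\|U_1\|_F^2-\|U_2\|_F^2\ge0 .
\]
Since $\Lambda+\Lambda^\top$ is nonzero and positive semidefinite, some $x\ne0$ has $x^\top W_1x\ge x^\top W_2x$. The functions $f_l(t)=U_l^\top\ee^{-\Lambda^\top t}x$ thus satisfy $\|f_1\|_{L_2}\ge\|f_2\|_{L_2}$. Every $w\in L_2$ satisfies \eqref{eq:iqc} for some $b$, so it yields $z\in L_2$ and $\bar e\to0$. Integrating \eqref{eq:red} then gives, for every $\tau\ge0$,
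\begin{equation}\label{eq:moment}
\int_0^\infty f_2(t)^\top z(\tau+t)\,dt=x^\top\bar e(\tau)+\int_0^\infty f_1(t)^\top w(\tau+t)\,dt .
\end{equation}
If $f_1=0$, this fails for an initial state with $x^\top\bar e(0)\ne0$. So we may normalize $\|f_1\|_{L_2}=1$.

Set $\tau_1=0$. Given $w$ on $[0,\tau_k)$, continue it by $\pm f_1(t-\tau_k)$, with the sign of $x^\top\bar e(\tau_k)$ (either sign if this is zero). By \eqref{eq:moment}, $\int_{\tau_k}^\infty|z|^2\ge1$. Choose $\tau_{k+1}\ge\tau_k+1$ with $\int_{\tau_k}^{\tau_{k+1}}|z|^2\ge1-2^{-k}$, keep $w$ on $[0,\tau_{k+1})$, and repeat. By causality, the resulting solution has $\|w\|_T^2\le k$ and $\|z\|_T^2\ge k-2$ for $T\in[\tau_k,\tau_{k+1}]$. It satisfies \eqref{eq:iqc} with $b=2$, but $z\notin L_2$. This is a contradiction.

\emph{Case 2: $\Lambda$ is skew-symmetric.} Expand the Frobenius norms in an orthonormal eigenbasis. This gives $x\ne0$ with $x^*\Lambda=\jj\nu x^*$ such that the rows $f=x^*U_1$ and $h=x^*U_2$ satisfy $|f|\ge|h|$. If $\nu=0$, we can take $x$ real. If $f=0$, let $w=0$. Otherwise write $\bar f_k=f_k'\ee^{-\jj\nu\tau_k}$ and $h_l=h_l'\ee^{-\jj\nu\tau_l'}$, with $f_k',h_l'$ real and $\tau_k,\tau_l'\ge1$. Define the components of $w$ by
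\[
w^{(k)}(t)=\frac{f_k'}{|f|^2}\sum_lh_l'\,z^{(l)}(t-\tau_k-\tau_l'),
\]
where $z=0$ at negative times. The delays allow the solution to be constructed step by step. It satisfies $\|w\|_T\le\|z\|_T$, so $z\in L_2$. In the identity
\[
\ee^{-\jj\nu T}x^*\bar e(T)-x^*\bar e(0)=\int_0^T\ee^{-\jj\nu t}(fw-hz)\,dt,
\]
the right side is zero if $f=0$, and otherwise equals
\[
-\sum_{k,l}\frac{|f_k|^2}{|f|^2}h_l\int_{T-\tau_k-\tau_l'}^T\ee^{-\jj\nu t}z^{(l)}(t)\,dt .
\]
This tends to zero. Hence $\bar e\not\to0$ when $x^*\bar e(0)\ne0$, again a contradiction.
\end{proof}

To describe what happens without Assumption~\ref{as:rank}, we introduce four numbers, with the conventions $\sup\emptyset=0$ and $\inf\emptyset=1/0=\infty$:
\begin{align*}
\delta_0&=\begin{cases}1/\|C(sI-A)^{-1}E\|_\infty&\text{if $A$ is Hurwitz,}\\0&\text{otherwise,}\end{cases}
&\delta_1&=\sup\{\delta:\eqref{eq:lmi}\text{ is feasible}\},\\
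\delta_R&=\inf\{\|\Delta\|:\operatorname{rank}(B+E\Delta D)<n_u\},
&\delta_B&=\inf\{\|\Delta\|:B+E\Delta D=0\}.
\end{align*}
Let $\mathcal C_N$ be the directed cycle with unit weights in which follower $i\ge2$ has the neighbor $i-1$, and follower $1$ has the neighbors $N$ and $0$.

\begin{theorem}\label{th:cycle}
Let $\delta>\max\{\delta_0,\delta_B\}$. For all sufficiently large $N$, no protocol achieves robust consensus at level $\delta$ on $\mathcal C_N$. This includes protocols that are designed for this graph and differ between followers.
\end{theorem}
\begin{proof}
After the normalization $\delta=1$, there is $\Delta$ with $\|\Delta\|<1$ and $B+E\Delta D=0$. The admissible choice $w_i=\Delta z_i$ gives $\dot e_i=A_0e_i$, where $A_0=A+E\Delta C$. We may therefore assume that $A_0$ is Hurwitz.

\emph{Step 1: a pulse with an energy surplus.} We claim that there are a real $\nu$ and complex vectors $\hat e,\hat w$ with
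\[
\jj\nu\hat e=A\hat e+E\hat w,\qquad|C\hat e|>|\hat w| .
\]
If $A$ is Hurwitz, this follows from $\delta_0<1$. Otherwise, by continuity, $A+aE\Delta C$ has an imaginary eigenvalue $\jj\nu$ for some $a\in[0,1)$. Let $\hat e$ be an eigenvector, and let $\hat w=a\Delta C\hat e$. We have $C\hat e\ne0$ because $A_0$ is Hurwitz, which proves the claim.

The vector $\hat e=(\jj\nu I-A_0)^{-1}E(\hat w-\Delta C\hat e)$ lies in the complexified controllable subspace of $(A_0,E)$, which is also that of $(A,E)$. Either the real or the imaginary part of $(\hat e,\hat w)\ee^{\jj\nu t}$ is a periodic solution of $\dot e=Ae+Ew$ on which $|Ce|^2-|w|^2$ has positive mean. Steer from zero to this solution, follow it for many periods, and steer back to zero. After scaling, we obtain a solution $(e^\circ,w^\circ)$ on an interval $[0,\tau]$ with
\[
e^\circ(0)=e^\circ(\tau)=0,\qquad\int_0^\tau\big(|Ce^\circ|^2-|w^\circ|^2\big)dt=1 .
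\]

\emph{Step 2: a trajectory about which each follower learns little.} On $\mathcal C_N$ we have $e_i=\sum_{j=1}^N\xi_j+\sum_{j=2}^i\xi_j$. So every entry $m_{ij}$ of $L_1^{-1}$ is $1$ or $2$. Let $s_{jk}$, for $1\le j\le N$ and $k\ge0$, be independent uniform random signs, and let $\bar s_{ik}=\sum_jm_{ij}s_{jk}$. On $I_k=[k\tau,(k+1)\tau)$, prescribe
\[
e_i(t)=\bar s_{ik}e^\circ(t-k\tau),\qquad\text{so that}\qquad\xi_i(t)=s_{ik}e^\circ(t-k\tau).
\]
Let $u_i$ be the response of follower $i$ to $\xi_i$. On $I_k$ it depends only on $s_{i0},\dots,s_{ik}$. Set
\[
w_i(t)=\Delta Du_i(t)+\bar s_{ik}w^\circ(t-k\tau).
\]
Since $B+E\Delta D=0$, these signals solve the closed-loop equations, and $\xi_i\not\to0$. It remains to prove \eqref{eq:iqc} for some realization of the signs.

\emph{Step 3: admissibility.} Let $f=\Delta^\top w^\circ-Ce^\circ$. On $I_k$, with the time shifts omitted,
\begin{equation}\label{eq:cost}
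|w_i|^2-|z_i|^2\le\bar s_{ik}^2\big(|w^\circ|^2-|Ce^\circ|^2\big)+2\bar s_{ik}f^\top Du_i-(1-\|\Delta\|^2)|Du_i|^2 .
\end{equation}
Define $r_{ik}=\int_{I_k}f^\top Du_i\,dt$ and $2\rho=(1-\|\Delta\|^2)/(1+\int_0^\tau|f|^2)$. Note that $\rho>0$ is independent of $N$. Write $\bar s_{ik}=m_{ii}s_{ik}+s_{ik}'$. By \eqref{eq:cost} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:block}
\int_{I_k}\big(|w_i|^2-|z_i|^2\big)dt\le-\bar s_{ik}^2+2\bar s_{ik}r_{ik}-2\rho r_{ik}^2
\le\Big(\frac4\rho-\bar s_{ik}^2\Big)+\big(2s_{ik}'r_{ik}-\rho r_{ik}^2\big).
\end{equation}

Take $N>4/\rho$. Since $\mathbb E\bar s_{ik}^2\ge N$, the partial sums over $k$ of the first bracket tend to $-\infty$ almost surely, by the strong law of large numbers.

For the second bracket, condition on $(s_{ik})_{k\ge0}$. The numbers $r_{ik}$ are then fixed. The variables $s_{ik}'$ remain independent and satisfy $\mathbb E\exp(as_{ik}')\le\exp(2Na^2)$ for real $a$. With $a=\rho/(8N)$, this gives
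\[
\mathbb E\exp\big(a(2s_{ik}'r_{ik}-\rho r_{ik}^2)\big)\le\exp\big((8Na^2-a\rho)r_{ik}^2\big)=1 .
\]
The products of these exponentials form a nonnegative supermartingale, which is bounded almost surely. Hence the partial sums of the second bracket are bounded above almost surely.

Finally, maximizing the right side of \eqref{eq:cost} over $Du_i$ shows that an incomplete interval contributes at most a constant. Thus, almost surely, \eqref{eq:iqc} holds for all followers with finite $b_i$.
\end{proof}

Let $\delta_{\rm fd}$ be the supremum of the levels at which one fully distributed protocol achieves robust consensus on all graphs. Let $\delta_{\rm net}$ be the supremum of the levels at which every graph admits some protocol achieving robust consensus.

\begin{theorem}\label{th:margin}
For every $(A,B,C,D,E)$,
\[
\max\{\delta_0,\min\{\delta_1,\delta_R\}\}\le\delta_{\rm fd}\le\delta_{\rm net}\le\max\{\delta_0,\min\{\delta_1,\delta_B\}\}.
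\]
For single-input agents, in particular,
\[
\delta_{\rm fd}=\delta_{\rm net}=\max\{\delta_0,\min\{\delta_1,\delta_B\}\}.
\]
For any number of inputs, $\delta_{\rm fd}=\delta_{\rm net}=\delta_1$ whenever $\delta_1\le\delta_R$.
\end{theorem}
\begin{proof}
For $\delta<\delta_0$, the protocol $u_i=0$ works by the small gain theorem. For $\delta<\min\{\delta_1,\delta_R\}$, Theorem~\ref{th:exact} applies. This proves the lower bound. Theorem~\ref{th:nec} gives $\delta_{\rm net}\le\delta_1$, and Theorem~\ref{th:cycle} gives $\delta_{\rm net}\le\max\{\delta_0,\delta_B\}$. Together they imply the upper bound and the last assertion. If $n_u=1$, then $\delta_R=\delta_B$.
\end{proof}

\section{Examples}

In the first two examples $E=I$ and $z_i=(e_i,u_i)$, so the whole pair $[A\ \,B]$ is uncertain. Eliminating $Y$ and rescaling $Q$ turns \eqref{eq:lmi} into
\begin{equation}\label{eq:ex}
Q>0,\qquad(Q+A)(Q+A)^\top<AA^\top+BB^\top-\delta^2I .
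\end{equation}

\begin{example}
Consider the double integrators used in \cite{LLDF}, with $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$. Here $\delta_0=0$ and $\delta_B=1$, and \eqref{eq:ex} reads $\|Q+A\|^2<1-\delta^2$. For $Q=\left[\begin{smallmatrix}q_1&q\\q&q_2\end{smallmatrix}\right]\ge0$,
\[
2\|Q+A\|=\sqrt{(q_1+q_2)^2+1}+\sqrt{(q_1-q_2)^2+(1+2q)^2}\ge\sqrt{4q^2+1}+|1+2q|\ge\sqrt2,
\]
with equality at $q_1=q_2=-q=\frac12$. Hence $\delta_1=1/\sqrt2$. Every level below $1/\sqrt2$ is tolerated by one protocol on all graphs, and no higher level is tolerated by any controller on any graph.
\end{example}

\begin{example}
Let $\dot e_i=-ae_i+bu_i+w_i$ be scalar, with $a,b>0$. Then $\delta_0=a$ and $\delta_B=b$, and \eqref{eq:ex} gives $\delta_1=\sqrt{a^2+b^2}$. A single follower has the margin $\sqrt{a^2+b^2}$, whereas $\delta_{\rm fd}=\delta_{\rm net}=\max\{a,b\}$. So Assumption~\ref{as:rank} cannot be dropped from the equivalence in Theorem~\ref{th:nec}.
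\end{example}

\begin{example}\label{ex:escape}
Let $A=C=0$ and $B=D=E=I_2$, and identify $\mathbf R^2$ with $\mathbf C$. Here $\delta_1=\delta_R=1$. Suppose that every input is rotated by a small angle $-\vartheta$, where $\vartheta>0$. This is an uncertainty of level $2\sin(\vartheta/2)$. The robust protocol of \cite{LLDF}, with the identity as its LMI solution, is
\[
u_i=-(c_i+|\xi_i|^2)\xi_i,\qquad\dot c_i=-\varphi(c_i-1)^2+|\xi_i|^2 .
\]
Take $N=r^3$, and give follower $i$ the leader and the followers $i+1,\dots,i+r^2$ (modulo $N$) as neighbors, with unit weights. Then $L_1$ has the eigenvalue
\[
\lambda=1+\sum_{k=1}^{r^2}\big(1-\ee^{2\pi\jj k/N}\big),
\]
with $1\le\re\lambda\le1+2\pi^2$ and $\im\lambda\to-\infty$ as $r\to\infty$. For equal initial gains there are solutions with $e_i=\zeta\ee^{2\pi\jj i/N}$ and a common gain $c\ge1$, where
\[
\dot\zeta=-(c+|\lambda\zeta|^2)\,\ee^{-\jj\vartheta}\lambda\zeta .
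\]
For large $r$ we have $\re(\ee^{-\jj\vartheta}\lambda)<0$, and every such solution with $\zeta(0)\ne0$ escapes in finite time.
\end{example}

\section{Conclusion}

We have shown that a fully distributed adaptive protocol can tolerate as much unmatched dynamic uncertainty as any centralized controller, on every fixed leader-rooted directed graph, provided that the input matrix keeps full column rank under the uncertainty. With a dead zone, and for uncertainties of fading memory, it also tolerates bounded unmatched disturbances without gain drift. Together with an obstruction on long directed cycles, this determines the optimal margin for all single-input agents. For multi-input agents, levels between $\delta_R$ and $\delta_B$, at which the uncertainty can disable some input directions but not all, are not settled in general. Measurement noise, output feedback and switching graphs are also outside the present results.

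\end{document}
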